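\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate,geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\E{\mathbb{E}}
\def\cL{\mathcal{L}}
\def\cH{\mathcal{H}}
\def\cX{\mathcal{X}}
\def\cS{\mathcal{S}}
\def\cF{\mathcal{F}}
\def\cI{\mathcal{I}}
\def\cK{\mathcal{K}}
\def\sT{\mathsf{T}}
\def\Hd{\mathscr{H}^{d-1}}
\def\divp{\operatorname{div}_{\pi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}

\title{Typical large drifts reduce Langevin sampling on $\R^d$\\ to a diffusion on a tree}
\author{Claude}
\date{Autonomous unpublished manuscript}
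\maketitle

\begin{abstract}
We study Langevin dynamics for a Gibbs measure $\pi\propto e^{-U}$, with $U$ smooth and confining, under an additional steady $\pi$-preserving drift of finite energy whose amplitude $A$ tends to infinity. We identify the limit for a typical drift on $\R^d$, $d\ge2$. Typical means Baire generic, or almost every random perturbation of a given drift along a complete family of directions, and any smoothness from $C^1$ to $C^\infty$ is allowed. The semigroup converges in operator norm to that of a one-dimensional diffusion on a tree, which may be a single point. The tree is made of invariant rectifiable hypersurfaces on which the flow is ergodic, and an explicit Hardy constant gives the limiting rate within a factor of eight.
For $d\ge7$ and a class of Gaussian drifts of finite smoothness, which includes $C^k$ drifts when $d\ge2k+5$, we show that the tree is almost surely a point. On the torus, these Gaussian drifts almost surely make the relative entropy decay at rate at least $A^\theta$ for large $A$, with some $\theta>0$, from every initial distribution.
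\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\Omega$ be $\R^d$ or $\T^d$, and suppose that samples are required from
\[
\pi(x)\propto e^{-U(x)},\qquad x\in\Omega .
\]
The overdamped Langevin diffusion produces them using only $\nabla U$, but it is slow when $U$ has several wells. A standard remedy \cite{HHS05,DLP16} is to run
\begin{equation}\label{eq:sde}
dX_t=Av(X_t)\,dt-\nabla U(X_t)\,dt+\sqrt2\,dW_t,\qquad \nabla\cdot(\pi v)=0,
\end{equation}
with a large amplitude $A$. The invariant measure is still $\pi$, and one asks how much has been gained.

The answer depends on the $H^1$ eigenfunctions of $v\cdot\nabla$. Constantin, Kiselev, Ryzhik and Zlato\v{s} \cite{CKRZ08} proved that convergence becomes arbitrarily fast exactly when all of them are constant; such flows are called \textbf{relaxation enhancing}. Franke, Hwang, Pai and Sheu \cite{FHPS10} showed that in general the spectral gap tends to
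\begin{equation}\label{eq:r}
r(v)=\inf\left\{\frac{\int|\nabla\phi|^2\,d\pi}{\int|\phi|^2\,d\pi}:\ 0\ne\phi\in H^1(\pi),\ \int\phi\,d\pi=0,\ v\cdot\nabla\phi\in i\R\,\phi\right\}.
\end{equation}
Feng, Li, Liu and Xu \cite{FLLX26} related $r(v)$ to the decay of relative entropy from a warm start. They also constructed planar flows $v_n$ of finite energy with $r(v_n)\to\infty$, by transporting cellular flows to the target. Formula \eqref{eq:r} holds for every drift, but evaluating it requires the eigenfunctions of a nonlinear dynamical system. The present paper asks what $r(v)$, and the whole limit $A\to\infty$, look like for a drift that has not been specially designed.

For planar Hamiltonian flows, the averaging principle of Freidlin and Wentzell \cite{FW94} gives a diffusion on the graph of streamlines; see \cite{RS15} for its use in sampling. Concrete descriptions in higher dimensions assume a structure, such as several smooth integrals \cite{FW04}, or one integral together with fast equilibration on its level sets \cite{FWe04}. Without such hypotheses, Franke and Sheu \cite{FS24} construct a limit on an abstract quotient space, and Sznitman and Widmayer \cite{SW26} relate the relaxation of time averages to $H^1$ first integrals. Genericity results do not describe this quotient either. Topological mixing of incompressible flows \cite{Bessa08} and ergodicity of conservative diffeomorphisms \cite{Gen27} are generic in the $C^1$ topology, but KAM theory rules out such statements in high regularity \cite{CS90,Xia92,BHS96}. Generic smooth three-dimensional incompressible flows have no smooth first integrals \cite{Car23}, yet a Cantor family of invariant tori can carry a Lipschitz one, and \eqref{eq:r} detects it.

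We show that a typical flow has a simple structure at the level of $H^1$, however complicated its dynamics. The starting point is an orthogonality relation between the invariant functions of $v+aw$ and the first integrals of $v+bw$ for $a\ne b$. It implies that typically $g\nabla f$ is a gradient whenever $f$ is an $H^1$ first integral and $g$ is a bounded \emph{measurable} invariant function. This forces the ergodic components in $\{\nabla f\ne0\}$ to be boundaries of nested domains. Our findings, for smooth $U$ that is confining when $\Omega=\R^d$, are the following.

\begin{enumerate}
\item \textbf{The tree of a typical flow.} Let $d\ge2$, and let $v$ be a $C^1$ or smoother drift of finite energy that is typical in the sense of probability or of Baire category (Theorem \ref{thm:typical}). Then its $H^1$ first integrals are exactly the functions of finite energy on a tree. The tree is made of invariant rectifiable hypersurfaces, and the flow is ergodic on each of them (Theorem \ref{thm:tree}).

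\item \textbf{The limiting dynamics and its rate.} On $\R^d$, such a flow has no $H^1$ eigenfunction with nonzero eigenvalue, and the semigroup of \eqref{eq:sde} converges in operator norm to that of the diffusion on the tree. We obtain a formula for the limiting asymptotic variance, and $\frac1{4B}\le r(v)\le\frac2B$ for an explicit quantity $B$. The same holds on $\T^d$ if the tree is not a point (Theorem \ref{thm:limit}).

\item \textbf{Random flows in high dimension.} Let $d\ge7$, and add to any $C^1$ drift of finite energy a multiple of $\nabla\cdot J-J\nabla U$. Here $J$ is an antisymmetric Gaussian matrix field with covariance $(1-\Delta)^{-s-1}$, where $1+d/2<s<d-2$. The resulting flow is almost surely relaxation enhancing. On $\T^d$ the relative entropy decays at rate at least $A^\theta$ for large $A$, without a warm start (Theorem \ref{thm:gauss}).
\end{enumerate}

The field $J$ in the last item does not depend on the target, so no transport map is needed. The flow has finite energy, which shows that the planar obstruction discussed in \cite{FLLX26} is absent in these dimensions. For comparison, the random flows of \cite{BBP21,CFIN23} and the alternating shears of \cite{GHT26} have better rates, but they depend on time. All our results concern continuous time; we do not study the cost of discretization.

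Section \ref{sec:setup} collects notation and standard facts. Section \ref{sec:typical} constructs the tree and identifies the limit. Section \ref{sec:gauss} treats Gaussian flows, first on the full space and then on the torus.

\section{Setup and preliminaries}\label{sec:setup}

The following assumption is in force throughout.

\begin{assumption}\label{ass:U}
We have $d\ge2$ and $U\in C^\infty(\Omega)$. If $\Omega=\R^d$, then $e^{-U}$ is integrable and $\frac12|\nabla U|^2-\Delta U\to+\infty$ as $|x|\to\infty$.
\end{assumption}

We use $\pi$ for both the measure and its density. We write $\ip fg=\int f\bar g\,d\pi$, $\|f\|^2=\ip ff$ and $\divp u=\pi^{-1}\nabla\cdot(\pi u)$, and we let $\cX$ be the space of mean-zero functions in $L^2(\pi)$. Under Assumption \ref{ass:U}, $C_c^\infty$ is dense in $H^1=H^1(\pi)$, the embedding $H^1\subset L^2(\pi)$ is compact, and the Poincar\'e inequality holds \cite{BGL14}. Integrating the bound $\Delta U\le\frac12|\nabla U|^2+C$ by parts against a cutoff also gives $\nabla U\in L^2(\pi)$.

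Let $\cS$ be the space of real vector fields $v\in L^2(\pi)$ with $\divp v=0$. A field in $L^2(\pi)$ will be called a \emph{gradient} if it equals $\nabla p$ with $p\in H^1$. By the Poincar\'e inequality for truncations, it is enough that $p\in H^1_{\rm loc}$. The gradients form the orthogonal complement of $\cS$. By de Rham's theorem, the smooth compactly supported members of $\cS$ are dense in $\cS$. We call $v$ \emph{admissible} if $v\in\cS\cap C^1(\Omega)$.

\subsection{The semigroup}

Put $\cL_0=\Delta-\nabla U\cdot\nabla$ and $\cL_A=\cL_0+Av\cdot\nabla$. For admissible $v$, the diffusion \eqref{eq:sde} does not explode and preserves $\pi$. Its semigroup $P^A_t$ consists of contractions of $L^2(\pi)$, the adjoint semigroup corresponds to $-v$, and
\begin{equation}\label{eq:energy}
D(\cL_A)\subset H^1,\qquad \|\nabla f\|^2\le-\operatorname{Re}\ip{\cL_Af}{f};
\end{equation}
see \cite{Sta99} for the full space. The law $\rho(t)$ of $X_t$ has density $q(t)=(P_t^A)^*q(0)$ with respect to $\pi$, and its relative entropy satisfies
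\begin{equation}\label{eq:entropy}
\cH(\rho(t)\mid\pi)=\int q\log q\,d\pi\le\|q(t)-1\|^2 .
\end{equation}

\subsection{The flow and its eigenfunctions}

Let $\Phi_t$ be the flow of an admissible $v$. The mean length of a trajectory up to time $T$ is at most $T\int|v|\,d\pi$, so almost every trajectory exists for all times. Thus $\Phi_t$ is a $\pi$-preserving $C^1$ diffeomorphism between open sets of full measure. A function $g$ is \emph{invariant} if $g\circ\Phi_t=g$ almost everywhere for each $t$. The real $H^1$ first integrals form the closed subspace
\[
\cF=\{f\in H^1(\pi;\R):\ v\cdot\nabla f=0\}.
\]
If $\phi\in H^1$ and $v\cdot\nabla\phi=i\mu\phi$, the chain rule gives $\phi\circ\Phi_t=e^{i\mu t}\phi$. If $g\in L^\infty$ and $g\circ\Phi_t=e^{i\mu t}g$, then
\begin{equation}\label{eq:weak}
\ip{v\cdot\nabla\psi}{g}=i\mu\ip\psi g\qquad\text{for all }\psi\in H^1 .
\end{equation}
To see this, differentiate $\ip{\psi\circ\Phi_t}g=e^{i\mu t}\ip\psi g$ for $\psi\in C_c^\infty$, and use $\|v\cdot\nabla\psi\|_{L^1(\pi)}\le\|v\|\|\nabla\psi\|$.

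\subsection{Functions of bounded variation}

We write $Du$ for the gradient measure of $u\in BV_{\rm loc}$. Besides the $L^1$ Poincar\'e inequality on balls, we use two facts from \cite[Chapter 3]{AFP00}.
\begin{itemize}
\item If $E$ has locally finite perimeter, its reduced boundary $\partial^*E$ is countably rectifiable, and $|D\mathbf 1_E|$ is the restriction of Hausdorff measure $\Hd$ to $\partial^*E$. The set $E$ has density $1/2$ on $\partial^*E$, and density $0$ or $1$ at $\Hd$-almost every other point.
\item If $u\in BV_{\rm loc}$ is real and $\chi\in C^1(\R)$ is Lipschitz, then $D(\chi\circ u)=\vartheta\,Du$ for a bounded scalar Borel function $\vartheta$.
\end{itemize}
The weighted perimeter of $E$ is $\operatorname{Per}(E)=\int\pi\,d|D\mathbf 1_E|$.

\section{Sampling with a typical flow}\label{sec:typical}

\subsection{Nondegenerate flows}

All the results of this section follow from one property of the flow.

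\begin{definition}\label{def:nd}
An admissible flow $v$ is nondegenerate if the following holds for every $\mu\in\R$. Whenever $\phi\in H^1$ solves $v\cdot\nabla\phi=i\mu\phi$ and $g_1,g_2\in L^\infty$ satisfy \eqref{eq:weak}, the field
\begin{equation}\label{eq:nd}
\ip\phi{g_2}\,\bar g_1\nabla\phi-\ip\phi{g_1}\,\bar g_2\nabla\phi
\end{equation}
is a gradient.
\end{definition}

Formally, this is the first-order condition for $\phi$ to survive every perturbation of $v$, as in Poincar\'e's nonintegrability argument. Since it involves arbitrary measurable $g_1,g_2$, it is very restrictive. Nevertheless it holds typically.

\begin{theorem}\label{thm:typical}
Nondegenerate flows are typical in each of the following senses.
\begin{enumerate}[(i)]
\item Let $v_0,w_1,w_2,\dots$ be admissible, with the span of the $w_j$ dense in $\cS$. Let $\xi_j$ be independent real random variables without atoms, such that $v=v_0+\sum_j\xi_jw_j$ converges almost surely in $L^2(\pi)$ and in $C^1_{\rm loc}$. Then $v$ is almost surely nondegenerate.
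\item Let $\mathcal V$ be a separable Fr\'echet space of admissible flows that is continuously and densely embedded in $\cS$. Then the nondegenerate flows are residual in $\mathcal V$.
\end{enumerate}
\end{theorem}

In (i) the perturbation may be arbitrarily small and arbitrarily smooth. In (ii) one may take $\cS\cap C^k$, $1\le k\le\infty$, with convergence in $L^2(\pi)$ and in $C^k_{\rm loc}$.

\begin{proof}
Fix $w\in\cS$. Let $\mathcal N_w$ be the set of $v\in\cS$ for which there are $\mu,\phi,g_1,g_2$ as in Definition \ref{def:nd} with $\mathcal D(\phi)\ne0$, where
\[
\mathcal D(\psi)=\ip\psi{g_2}\ip{w\cdot\nabla\psi}{g_1}-\ip\psi{g_1}\ip{w\cdot\nabla\psi}{g_2}.
\]
We claim that $\mathcal N_w$ meets each line $v+\R w$ in a countable set. For every $a$ with $v+aw\in\mathcal N_w$, choose such data $\mu_a,\phi_a,g_{1,a},g_{2,a}$, and let $\mathcal D_a$ be the corresponding functional. Let $b\ne a$ be another such parameter. Pair the equation for $\phi_b$ with $g_{l,a}$, and subtract \eqref{eq:weak} for the flow $v+aw$ with $\psi=\phi_b$. The result is
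\[
(b-a)\ip{w\cdot\nabla\phi_b}{g_{l,a}}=i(\mu_b-\mu_a)\ip{\phi_b}{g_{l,a}},\qquad l=1,2.
\]
Hence $\mathcal D_a(\phi_b)=0$, whereas $\mathcal D_a(\phi_a)\ne0$. Since $\mathcal D_a$ is continuous on $H^1$, the functions $\phi_a$ are distinct and form a discrete subset of $H^1$. This space is separable, and the claim follows.

We may take $g_1,g_2$ in the unit ball of $L^\infty$, which is compact and metrizable in the weak-$*$ topology. The equations for $(v,\mu,\phi,g_1,g_2)$ define a closed subset of a Polish space, and $\mathcal D(\phi)\ne0$ is an open condition. Thus $\mathcal N_w$ is analytic. It and its continuous preimages in Polish spaces are therefore universally measurable and have the Baire property \cite{Kec95}.

In case (i), Fubini's theorem in the variable $\xi_j$ shows that almost surely $v\notin\mathcal N_{w_j}$. In case (ii), choose nonzero $w_j\in\mathcal V$ that are dense in $\cS$. The Kuratowski--Ulam theorem, applied to a splitting $\mathcal V=\mathcal V'\oplus\R w_j$, shows that $\mathcal N_{w_j}\cap\mathcal V$ is meager. Finally, if $v$ lies in no $\mathcal N_{w_j}$, then every field \eqref{eq:nd} is orthogonal to all $w_j$, and so it is a gradient.
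\end{proof}

Let $v$ be nondegenerate. Take $\mu=0$ and $g_2=1$ in \eqref{eq:nd}, and add a constant to $\phi$ so that its mean is one. We obtain
\begin{equation}\label{eq:G}
g\nabla f\ \text{ is a gradient for every $f\in\cF$ and every bounded invariant $g$.}
\end{equation}
For real $g$ the potential belongs to $\cF$ again, because $v\cdot g\nabla f=0$. Nonzero eigenvalues are even more constrained.

\begin{lemma}\label{lem:noeig}
Let $v$ be nondegenerate. Suppose that $\Omega=\R^d$, or that $\cF$ contains a nonconstant function. Then $v\cdot\nabla$ has no $H^1$ eigenfunction with nonzero eigenvalue.
\end{lemma}

\begin{proof}
Suppose that $0\ne\phi=\phi_1+i\phi_2\in H^1$ has eigenvalue $i\mu\ne0$. Replacing $\phi$ by $\phi/\sqrt{1+|\phi|^2}$, we may assume that it is bounded. Put
\[
\varrho=|\phi|^2,\qquad j=\phi_1\,d\phi_2-\phi_2\,d\phi_1,\qquad \omega=d\phi_1\wedge d\phi_2 .
\]
Since $\phi\in H^1\cap L^\infty$, mollification gives $dj=2\omega$ and $d(\varrho j)=4\varrho\,\omega$ in distributions. The imaginary part of \eqref{eq:nd}, with $g_1=\varrho\phi$ and $g_2=\phi$, shows that $(\varrho-c)j$ is exact for some constant $c$. Hence $(2\varrho-c)\omega=0$, and so $d\varrho=0$ almost everywhere on $\{\omega\ne0\}$. The eigenvalue equation gives $\iota_v\omega=-\frac\mu2\,d\varrho$, so $d\varrho=0$ on $\{\omega=0\}$ too. We have shown that every bounded $H^1$ eigenfunction with eigenvalue $i\mu$ has constant modulus.

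If $f\in\cF$ is nonconstant, the eigenfunction $(2+\tanh f)\phi$ contradicts this. If $\Omega=\R^d$, note that $\phi_1\,d\phi_1+\phi_2\,d\phi_2=0$ implies $\omega=0$. Then $j$ is closed, hence a gradient, and $0=\int j(v)\,d\pi=\mu\|\phi\|^2$, which is impossible.
\end{proof}

\subsection{The tree of invariant hypersurfaces}

Relations between subsets of $\Omega$ are understood up to null sets.

\begin{theorem}\label{thm:tree}
Let $v$ be nondegenerate. There are a standard Borel space $\sT$, possibly empty, a $\sigma$-finite measure $R$ on $\sT$ without atoms, and a measurable family of sets $E_\alpha\subset\Omega$, $\alpha\in\sT$, with masses $m(\alpha):=\pi(E_\alpha)\in(0,\frac12]$, such that the following hold.
\begin{enumerate}[(i)]
\item Each $E_\alpha$ is invariant and has finite weighted perimeter. Its boundary $\partial^*E_\alpha$ carries an invariant ergodic probability measure $\nu_\alpha$ equivalent to surface measure. The $\nu_\alpha$ are the ergodic components of $\pi$ on an invariant set $K$, and every $f\in\cF$ has $\nabla f=0$ almost everywhere outside $K$.
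\item Any two of the sets $E_\alpha$ are nested or disjoint. Moreover $R\{m\ge\epsilon\}<\infty$ for every $\epsilon>0$.
\item There is a linear bijection $f\mapsto f'$ from $\cF$ modulo constants onto $L^2(\sT,R)$ such that
\begin{equation}\label{eq:iso}
\int_\Omega|\nabla f|^2\,d\pi=\int_\sT|f'|^2\,dR
\end{equation}
and, for almost every $(x,y)$, with absolute convergence,
\begin{equation}\label{eq:ftc}
f(x)-f(y)=\int_\sT f'(\alpha)\bigl(\mathbf 1_{E_\alpha}(x)-\mathbf 1_{E_\alpha}(y)\bigr)\,R(d\alpha).
\end{equation}
\end{enumerate}
\end{theorem}

By (ii), the sets containing a given $E_\alpha$ form a chain. With $\Omega$ added as a root, inclusion therefore orders $\sT$ as a tree, and $R$ is its length measure. The part $\{m\ge\epsilon\}$ has finite length and at most $1/\epsilon$ ends. Formula \eqref{eq:ftc} integrates the derivative $f'$ along the path from $x$ to $y$. When $\sT$ is empty, the tree consists of its root and we call it a point. For a regular family of planar streamlines $\{F=c\}$, one finds the classical expression $R(dc)=dc\big/\int_{F=c}|\nabla F|\pi\,d\mathscr H^1$.

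\begin{proof}
If $\cF$ contains only constants, take $\sT$ and $K$ empty. Otherwise we proceed in four steps.

\medskip\noindent\textbf{Step 1: one first integral generates the others.}
For $f\in\cF$ we have $D\Phi_t^{\top}(\nabla f\circ\Phi_t)=\nabla f$, so the set $\{\nabla f\ne0\}$ is invariant. Let $(f_n)$ be dense in $\cF$, and let $K_n$ be the set where $\nabla f_n\ne0$ and $\nabla f_l=0$ for all $l<n$. By \eqref{eq:G}, for sufficiently small $c_n>0$ there is $F\in\cF$ with
\[
\nabla F=\sum_n c_n\mathbf 1_{K_n}\nabla f_n .
\]
Put $K=\{\nabla F\ne0\}$. By density, every $f\in\cF$ has $\nabla f=0$ almost everywhere outside $K$.

For bounded $f\in\cF$, the field $f\nabla F$ is a gradient by \eqref{eq:G}. Taking its curl gives $df\wedge dF=0$, and truncation extends this to all $f\in\cF$. Thus $\nabla f=a\nabla F$ for a scalar function $a$ on $K$. The transformation rule for gradients shows that $a$ is invariant. Conversely, by \eqref{eq:G} and truncation, every real invariant $a$ with $a\nabla F\in L^2(\pi)$ arises in this way.

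\medskip\noindent\textbf{Step 2: the ergodic components are boundaries.}
Write the ergodic decomposition on $K$ as $\pi|_K=\int_\sT\nu_\alpha\,\bar\pi(d\alpha)$. The measures $\nu_\alpha$ are mutually singular, and invariant functions on $K$ are identified with functions of $\alpha$. We discard null sets of indices when needed. Fix a Borel version of $\nabla F$ and set
\[
n_\alpha=\pi^{-1}\nabla F\;\nu_\alpha,\qquad e(\alpha)=\int|\nabla F|^2\,d\nu_\alpha\in(0,\infty).
\]
The vector measure $n_\alpha$ is locally finite, $|n_\alpha|$ is equivalent to $\nu_\alpha$, and $v\cdot n_\alpha=0$. If $z\in C_c^\infty$ and $\nabla\cdot z=0$, then \eqref{eq:G} gives
\[
\int_\sT a(\alpha)\Bigl(\int z\cdot dn_\alpha\Bigr)\bar\pi(d\alpha)=\int a\nabla F\cdot z\,dx=0
\]
for all bounded $a$. Using a countable dense family of fields $z$, we see that almost every $n_\alpha$ annihilates all of them. By de Rham's theorem, $n_\alpha=Du_\alpha$ with $u_\alpha\in BV_{\rm loc}$. We normalize $u_\alpha$ to have zero integral against a fixed bump function, which makes it measurable in $\alpha$.

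Fix $\alpha$ and write $u=u_\alpha$. For $\zeta\in C_c^1$ supported in the domain of $\Phi_{-t}$,
\[
\frac d{dt}\int u\,(\zeta\circ\Phi_t)\,d\pi=-\int(\zeta\circ\Phi_t)\,\pi\,v\cdot dn_\alpha=0 .
\]
Hence $u$ is invariant. Let $\chi\in C^1(\R)$ be Lipschitz, and write $D(\chi\circ u)=\vartheta\,Du$. A change of variables gives
\[
D(\chi\circ u\circ\Phi_t)=(\vartheta\circ\Phi_t)\,D(u\circ\Phi_t)
\]
on the domain of $\Phi_t$, which has full $\nu_\alpha$-measure. Therefore $\vartheta\circ\Phi_t=\vartheta$ holds $\nu_\alpha$-almost everywhere, and ergodicity makes $\vartheta$ constant. It follows that $\chi(u)-\vartheta u$ is constant.

So every such $\chi$ is affine on the essential range of $u$, and this range has at most two points. Since $Du\ne0$, it has exactly two. We conclude that
\[
n_\alpha=c(\alpha)\,D\mathbf 1_{E_\alpha},\qquad c(\alpha)\ne0,\qquad 0<\pi(E_\alpha)\le\tfrac12,
\]
where we choose $c(\alpha)>0$ if the mass equals $\frac12$. In particular $\operatorname{Per}(E_\alpha)=|c(\alpha)|^{-1}\int|\nabla F|\,d\nu_\alpha$ is finite. This proves (i). Each $\nu_\alpha$ is singular with respect to $\pi$, so $\bar\pi$ has no atoms.

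\medskip\noindent\textbf{Step 3: the derivative.}
Define $R=c^2e^{-1}\bar\pi$. If $\nabla f=a\nabla F$, put $f'=ae/c$. Then $\int|f'|^2dR=\int a^2e\,d\bar\pi=\|\nabla f\|^2$, and Step 1 shows that $f\mapsto f'$ is onto. Moreover
\begin{equation}\label{eq:coarea}
Df=\int_\sT f'(\alpha)\,D\mathbf 1_{E_\alpha}\,R(d\alpha),\qquad
|Df|=\int_\sT|f'(\alpha)|\,|D\mathbf 1_{E_\alpha}|\,R(d\alpha).
\end{equation}
Let $O$ be a ball, or the whole torus. By the second identity and the $L^1$ Poincar\'e inequality, the integral $\int f'(\alpha)\bigl(\mathbf 1_{E_\alpha}-|E_\alpha\cap O|/|O|\bigr)R(d\alpha)$ converges absolutely in $L^1(O)$. By the first identity, it differs from $f$ by a constant. This proves (iii).

\medskip\noindent\textbf{Step 4: the boundaries do not cross.}
Let $\alpha\ne\beta$. Since $\nu_\alpha\perp\nu_\beta$, the set $\partial^*E_\alpha\cap\partial^*E_\beta$ is $\Hd$-null. Hence $E_\alpha$ has density $0$ or $1$ at $\nu_\beta$-almost every point. Diffeomorphisms preserve these two densities, so by ergodicity only one of them occurs. We can therefore choose $G_1\in\{E_\alpha,E_\alpha^c\}$ with density $0$ almost everywhere on $\partial^*E_\beta$. In the same way we choose $G_2\in\{E_\beta,E_\beta^c\}$ with density $0$ almost everywhere on $\partial^*E_\alpha$.

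The set $G_1\cap G_2$ has locally finite perimeter, and its density is $0$ or $1$ at $\Hd$-almost every point. Its perimeter thus vanishes. As it is not all of $\Omega$, it is null. Since $E_\alpha$ and $E_\beta$ have mass at most $\frac12$, each of the four possible choices of $(G_1,G_2)$ makes them nested or disjoint.

Finally, \eqref{eq:coarea} gives $\int|f'|\operatorname{Per}(E_\alpha)\,dR=\int|\nabla f|\,d\pi\le\|f'\|_{L^2(R)}$ for all $f'$. Hence $\int\operatorname{Per}(E_\alpha)^2dR\le1$. On $\{m\ge\epsilon\}$ the perimeter is bounded below by a positive constant, by the $L^1$ Poincar\'e inequality on a ball of mass at least $1-\epsilon/2$. So $R\{m\ge\epsilon\}<\infty$.
\end{proof}

\begin{remark}
Some hypothesis on $v$ is necessary. For the standard Gaussian on $\R^{2n}$, a rotation in each of the $n$ coordinate planes has $n$ first integrals with independent gradients, as well as smooth eigenfunctions with nonzero eigenvalues. On the other hand, typicality in $C^\infty$ does not reduce the tree to a point. KAM theory provides persistent Cantor families of invariant $(d-1)$-tori that have positive measure and depend smoothly, in Whitney's sense, on one parameter \cite{CS90,Xia92,BHS96}. The measure of the set of parameters whose torus encloses $x$ is then a nonconstant Lipschitz first integral. Theorem \ref{thm:tree} is a partial converse. We do not prove that its hypersurfaces are smooth, or that they are tori.
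\end{remark}

\subsection{The large amplitude limit}

Let $\Pi$ be the orthogonal projection of $L^2(\pi)$ onto the closure of $\cF+i\cF$. On its range, let $-\cL_\infty$ be the self-adjoint operator of the closed form \eqref{eq:iso}, and put $P_t^\infty=e^{t\cL_\infty}\Pi$. By the \emph{diffusion on the tree} we mean this semigroup, whose Dirichlet form is $\int_\sT|f'|^2dR$. Define
\begin{equation}\label{eq:B}
B=\sup_{\alpha\in\sT}\frac1{m(\alpha)}\int_{\{\beta:\,E_\beta\subset E_\alpha\}}m(\beta)^2\,R(d\beta),
\end{equation}
with $B=0$ if the tree is a point.

\begin{theorem}\label{thm:limit}
Let $v$ be nondegenerate. If $\Omega=\T^d$, assume also that its tree is not a point.
\begin{enumerate}[(i)]
\item For every $t>0$, $\|P^A_t-P^\infty_t\|_{L^2(\pi)\to L^2(\pi)}\to0$ as $A\to\infty$.
\item For real $\varphi\in\cX$, the asymptotic variance $\sigma_A^2(\varphi)=2\int_0^\infty\ip{P_t^A\varphi}\varphi\,dt$ satisfies
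\[
\lim_{A\to\infty}\sigma^2_A(\varphi)=2\int_\sT\Bigl(\int_{E_\alpha}\varphi\,d\pi\Bigr)^2R(d\alpha).
\]
\item With the convention $1/0=\infty$,
\[
\frac1{4B}\le r(v)\le\frac2B .
\]
\end{enumerate}
\end{theorem}

The norm of $P_t^\infty$ on $\cX$ is $e^{-r(v)t}$. So (i) and \eqref{eq:entropy} give $\cH(\rho(t)\mid\pi)\le Ce^{-2\lambda t}\|q(0)-1\|^2$ for each $\lambda<r(v)$ and all large $A$. In particular, a nondegenerate flow on $\R^d$ is relaxation enhancing exactly when its tree is a point.

\begin{proof}
\textbf{(i)} For $\lambda\in\R$, let $G_A(\lambda)=(1+i\lambda-\cL_A)^{-1}$ and $G(\lambda)=(1+i\lambda-\cL_\infty)^{-1}\Pi$. We first show that
\begin{equation}\label{eq:res}
\delta_A:=\sup_{\lambda\in\R}\|G_A(\lambda)-G(\lambda)\|\longrightarrow0 .
\end{equation}
Take any $A_n\to\infty$, $\lambda_n\in\R$ and $\|f_n\|\le1$. Put $u_n=G_{A_n}(\lambda_n)f_n$ and $z_n=G(\lambda_n)f_n$. Both sequences are bounded in $H^1$, by \eqref{eq:energy}. Along a subsequence they converge, weakly in $H^1$ and strongly in $L^2(\pi)$, to $u$ and to $z\in\cF+i\cF$. It suffices to prove $u=z$.

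Divide the equation for $u_n$ by $A_n+|\lambda_n|$, and pass to the limit in distributions along a further subsequence. This gives $iau=b\,v\cdot\nabla u$, with $a,b$ real and $|a|+|b|=1$. If $a\ne0$, then $u=0$ by Lemma \ref{lem:noeig}. In every case $u\in\cF+i\cF$.

Next test the equation for $u_n$ against a bounded $g\in\cF$. The transport term vanishes by \eqref{eq:weak}. Subtracting the equation for $z_n$, we get
\[
(1+i\lambda_n)\ip{u_n-z_n}g+\ip{\nabla(u_n-z_n)}{\nabla g}=0 .
\]
By truncation and linearity this holds for $g=u-z$. If $(\lambda_n)$ is bounded, pass to the limit and take the real part. Otherwise divide by $\lambda_n$ first. Either way $g=0$, and \eqref{eq:res} follows.

The Fourier transform of $\frac12t^2e^{-t}(P^A_t-P^\infty_t)\mathbf 1_{t>0}$ is
\[
G_A^3-G^3=G_A(G_A-G)G_A+G_AG(G_A-G)+(G_A-G)G^2 .
\]
Self-adjointness gives $\|G(\lambda)\|\le(1+\lambda^2)^{-1/2}$. Plancherel's theorem gives $\int\|G_A(\lambda)f\|^2d\lambda\le C\|f\|^2$, and the same for $G_A(\lambda)^*$. Applying the Cauchy--Schwarz inequality to each of the three terms, we find
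\[
\int_\R|\ip{(G_A^3-G^3)f}g|\,d\lambda\le C\delta_A\|f\|\|g\| .
\]
By Fourier inversion, $t^2e^{-t}\|P_t^A-P_t^\infty\|\le C\delta_A$.

\medskip\noindent\textbf{(ii)} Put $\cK\varphi(\alpha)=\int_{E_\alpha}\varphi\,d\pi$. For real, bounded, compactly supported $\varphi\in\cX$, Step 3 of the previous proof gives
\begin{equation}\label{eq:dual}
\ip f\varphi=\int_\sT f'\,\cK\varphi\,dR,\qquad f\in\cF .
\end{equation}
By the Poincar\'e inequality and \eqref{eq:iso}, $\|\cK\varphi\|_{L^2(R)}\le C\|\varphi\|$. By density, this bound and \eqref{eq:dual} hold for all real $\varphi\in\cX$. The semigroups decay exponentially on $\cX$, uniformly in $A$. Hence (i) and dominated convergence give
\[
\tfrac12\sigma_A^2(\varphi)\to\ip{(-\cL_\infty)^{-1}\Pi\varphi}\varphi=\sup_{f\in\cF}\bigl(2\ip f\varphi-\|\nabla f\|^2\bigr)=\|\cK\varphi\|^2_{L^2(R)} .
\]

\noindent\textbf{(iii)} By Lemma \ref{lem:noeig} and \eqref{eq:dual}, $1/r(v)$ is the squared norm of $\cK$ on $\cX$. Estimating it amounts to a Hardy inequality on a tree (compare \cite{EHP95}), which we prove by the usual Carleson embedding argument.

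Take $\varphi=\mathbf 1_{E_\alpha}-m(\alpha)$. Then $\|\varphi\|^2=m(\alpha)(1-m(\alpha))$, and $\cK\varphi(\beta)=(1-m(\alpha))m(\beta)$ whenever $E_\beta\subset E_\alpha$. Since $m(\alpha)\le\frac12$, this gives $1/r(v)\ge B/2$.

For the other bound, fix $\varphi$ and $\ell>0$. Let $\sT_\ell$ be the set of $\alpha$ such that the $\pi$-average of $|\varphi|$ on $E_\alpha$ exceeds $\ell$. Call two indices in $\sT_\ell$ equivalent if their sets lie in a common $E_\gamma$ with $\gamma\in\sT_\ell$. By Theorem \ref{thm:tree}(ii), this is an equivalence relation, and inequivalent sets are disjoint. So there are countably many classes. Within a class, the sets containing a fixed member form a chain ordered by mass. This chain contains a nondecreasing sequence that eventually contains each member of the class.

Let $O_\ell$ be the union of all the sets in these sequences. Applying \eqref{eq:B} along each sequence and summing over the classes yields
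\[
\int_{\sT_\ell}m^2\,dR\le B\,\pi(O_\ell),\qquad \ell\,\pi(O_\ell)\le\int_{O_\ell}|\varphi|\,d\pi .
\]
Let $\varphi^{**}(y)$, $0<y\le1$, be the average over $(0,y)$ of the decreasing rearrangement of $|\varphi|$. The second inequality implies $\pi(O_\ell)\le|\{\varphi^{**}\ge\ell\}|$. By Hardy's inequality on an interval,
\[
\|\cK\varphi\|_{L^2(R)}^2\le\int_0^\infty2\ell\int_{\sT_\ell}m^2\,dR\,d\ell\le B\int_0^1(\varphi^{**})^2\,dy\le4B\|\varphi\|^2 .\qedhere
\]
\end{proof}

\section{Random relaxation enhancing flows}\label{sec:gauss}

We now show that random perturbations of finite smoothness remove all the hypersurfaces of Theorem \ref{thm:tree} when the dimension is high. Let $d\ge7$ and
\begin{equation}\label{eq:s}
1+\frac d2<s<d-2 .
\end{equation}
Let $J$ be an antisymmetric matrix field whose entries above the diagonal are independent centered Gaussian fields with covariance $(1-\Delta)^{-s-1}$. For an admissible $v_0$ and $\varepsilon>0$, put
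\begin{equation}\label{eq:gauss}
v=v_0+\varepsilon\,\pi^{-1}\nabla\cdot(\pi J)=v_0+\varepsilon(\nabla\cdot J-J\nabla U),
\end{equation}
where the divergence is taken row by row. The perturbation is almost surely $C^k$ for every integer $k<s-d/2$, so \eqref{eq:s} allows $C^k$ flows whenever $d\ge2k+5$. Since $J$ is stationary and $\nabla U\in L^2(\pi)$, we have $\E\|v\|^2<\infty$. Thus $v$ is almost surely admissible.

\begin{theorem}\label{thm:gauss}
Let $v$ be given by \eqref{eq:gauss}, with $s$ as in \eqref{eq:s}.
\begin{enumerate}[(i)]
\item If $\Omega=\R^d$, then almost surely the tree of $v$ is a point, and $\|P_t^A\|_{\cX\to\cX}\to0$ as $A\to\infty$ for every $t>0$.
\item If $\Omega=\T^d$, there is $\theta=\theta(d,s)>0$ with the following property. Almost surely there is $A_0<\infty$ such that, for all $A\ge A_0$, all $t>0$ and every initial distribution,
\[
\|P_t^A\|_{\cX\to\cX}\le5e^{-A^\theta t},\qquad \cH(\rho(t)\mid\pi)\le C(1+t^{-d/2})\,e^{-A^\theta t},
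\]
where $C$ depends only on $d$ and $U$.
\end{enumerate}
\end{theorem}

The idea is that in unit time the process explores only a thin set. On this set any smooth vector field, even a compressible one, is close to a solenoidal field that $J$ can produce at little cost. The process is therefore almost insensitive to an added drift, and this forces its time averages to be small.

Below, $Q$ is a fixed open cube in $\R^d$, or the whole torus. Exponents $c>0$ depend only on $d$ and $s$, and constants $C$ may also depend on $U,v_0,\varepsilon,Q$. Both may change from line to line.

\subsection{Imitating a drift along a path}

Write $J=\sum_j\xi_jJ_j$, where the $\xi_j$ are independent standard Gaussians and $(J_j)$ is an orthonormal basis of the antisymmetric matrix fields in the unweighted space $H^{s+1}$. Then $v=v_0+\sum_j\xi_jw_j$ with $w_j=\varepsilon\pi^{-1}\nabla\cdot(\pi J_j)$. For $a\in\ell^2$ set $h_a=\sum_ja_jw_j$. This series converges locally uniformly and in $L^2(\pi)$.

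We use two standard facts. First, the divergence has a right inverse $\mathcal B$ on functions of zero integral. It gains one Sobolev derivative, and its kernel is $O(|x-y|^{1-d})$. Second, every smooth divergence-free $z$ of zero integral equals $\nabla\cdot Z$ for an antisymmetric $Z$ with $\|Z\|_{H^{s+1}}\le C\|z\|_{H^s}$. On the torus both facts follow from Fourier series. On a cube they hold for data and solutions supported in $\overline Q$, by the Bogovski\u\i\ operators of \cite{CM10}. Expanding $Z/(\varepsilon\pi)$ in the basis $(J_j)$, we get
\begin{equation}\label{eq:CM}
z/\pi=h_a\quad\text{for some $a$ with }|a|\le C\|z\|_{H^s}.
\end{equation}
The next lemma is an elementary relative of Alberti's Lusin theorem for gradients \cite{Alb91}.

\begin{lemma}\label{lem:imitate}
Let $u$ be a smooth vector field supported in $Q$ with $\|u\|_{C^d}\le1$. Let $\Gamma\subset\Omega$ be covered by $M$ balls of radius $\delta\le1$, and put $\eta=\min(1,M\delta^{d-1})$. Then there is $a\in\ell^2$ with
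\[
|a|\le C\delta^{-s},\qquad \sup_\Gamma|h_a-u|+\|h_a\|\le C\eta^{1/(2d)} .
\]
\end{lemma}

\begin{proof}
For each $i$, take a smooth partition of unity on a grid of mesh comparable to $\delta$, in the variables other than $x_i$. Let $\chi_i$ be the sum of those members whose support meets the projection of $\Gamma$. Then $\chi_i=1$ on $\Gamma$, $\partial_i\chi_i=0$ and $|\nabla^l\chi_i|\le C_l\delta^{-l}$. The support of $\chi_i$ meets $Q$ in a set of volume at most $C\eta$.

Let $y$ be the field with components $y_i=\chi_i\pi u_i$. It equals $\pi u$ on $\Gamma$, and $\|y\|_{L^2}\le C\eta^{1/2}$, $\|y\|_{H^s}\le C\delta^{-s}$. No derivative falls on the cutoffs in
\[
\nabla\cdot y=\sum_i\chi_i\,\partial_i(\pi u_i).
\]
Hence $\|\mathcal B\,\nabla\cdot y\|_\infty\le C\|\nabla\cdot y\|_{L^{2d}}\le C\eta^{1/(2d)}$. Put $z=y-\mathcal B\,\nabla\cdot y$, and on the torus subtract also the mean of $y$, which is $O(\eta)$. Then $z$ is divergence free with zero integral, and $\|z\|_{H^s}\le C\delta^{-s}$. Now apply \eqref{eq:CM}.
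\end{proof}

For fixed $u$ and $\delta$, this construction produces only finitely many vectors $a$, and it depends measurably on a compact set $\Gamma$. In the following proposition all diffusions start from $\pi$ and run for $0\le t\le1$, and $\E$ includes the average over $v$. Its proof combines time reversal, as in Lyons and Zheng \cite{LZ88}, with the two-sided shift that Pfister \cite{Pf81} used for the Mermin--Wagner theorem.

\begin{proposition}\label{prop:key}
Let $u$ be a real deterministic field as in Lemma \ref{lem:imitate}, and let $A\ge1$.
\begin{enumerate}[(i)]
\item If $X$ solves \eqref{eq:sde} and $\Sigma=\int_0^1\divp u(X_t)\,dt$, then $\E\Sigma^2\le CA^{-c}$.
\item Suppose that $\Omega=\T^d$ and $\divp u=0$. Let $H$ be a real measurable function of the path with $|H|\le1$. Let $H^\pm$ be its expectation given $v$, when $Av$ in \eqref{eq:sde} is replaced by $Av\pm u$. Then $\E(H^+-H^-)^2\le CA^{-c}$.
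\end{enumerate}
\end{proposition}

\begin{proof}
Let $\E_0$ refer to the stationary diffusion with $A=0$. For a $C^1$ field $b$, set
\[
\Lambda_X(b)=\exp\Bigl(\frac12\int_0^1b(X_t)\circ dX_t-\frac14\int_0^1|b(X_t)|^2dt\Bigr),
\]
with a Stratonovich integral. The Girsanov exponential for adding the drift $b$ is $\Lambda_X(b)\exp(-\frac12\int_0^1\divp b(X_t)\,dt)$. In particular, $\Lambda_X(b)$ is the density of the new law when $b$ is admissible. Time reversal preserves the reference law and changes the sign of the Stratonovich integral. Therefore, for both signs,
\begin{equation}\label{eq:gir}
\E_0\Bigl[\Lambda_X(b)\exp\Bigl(\pm\frac12\int_0^1\divp b(X_t)\,dt\Bigr)\Bigr]\le1 .
\end{equation}

\noindent\textbf{(i)} Define the cost of a path by
\[
\cI=\inf_{a\in\ell^2}\Bigl\{\frac14\int_0^1|u-h_a|^2(X_t)\,dt+\frac{|a|^2}{2A^2}\Bigr\}.
\]
Let $\cI_n$ be the infimum over $a\in\R^n$. These quantities are uniformly bounded, and $\cI_n\downarrow\cI$. Condition on $(\xi_j)_{j>n}$. The stochastic integrals are then affine in $\xi=(\xi_1,\dots,\xi_n)$, so they are defined for all $\xi$ at once. With $\mathsf g$ the standard Gaussian density on $\R^n$, put
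\[
Z_\sigma(X)=\int_{\R^n}\Lambda_X(Av+\sigma u)\,\mathsf g(\xi)\,d\xi,\qquad\sigma\in\{-1,0,1\}.
\]
Fix the path $X$ and any $a\in\R^n$. Translating $\xi$ gives
\[
Z_{\pm1}(X)=\int_{\R^n}\Lambda_X\bigl(Av\pm(u-h_a)\bigr)\,\mathsf g(\xi\mp a/A)\,d\xi .
\]
The geometric mean of these two integrands is
\[
\Lambda_X(Av)\,\mathsf g(\xi)\exp\Bigl(-\frac14\int_0^1|u-h_a|^2(X_t)\,dt-\frac{|a|^2}{2A^2}\Bigr).
\]
Apply the Cauchy--Schwarz inequality and optimize over $a$, which is allowed because the path is fixed. We obtain
\begin{equation}\label{eq:shift}
\sqrt{Z_1Z_{-1}}\ge Z_0\,e^{-\cI_n}.
\end{equation}
By \eqref{eq:gir}, $\E_0[Z_\sigma e^{\pm\Sigma/2}]\le1$ for $\sigma=\pm1$ and both signs. Hence $\E_0[Z_0e^{-\cI_n}\cosh(\Sigma/2)]\le1$. Now $Z_0$ is the conditional density of the law of $X$. Averaging over the remaining $\xi_j$ and letting $n\to\infty$ gives $\E[e^{-\cI}\cosh(\Sigma/2)]\le1$. Since $|\Sigma|\le C$, we conclude that
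\[
\E\Sigma^2\le C\,\E\cI .
\]

It remains to estimate the cost. By \eqref{eq:s}, we can choose $\gamma$ with $\frac1{d-2}<\gamma<\frac1s$. Put $\delta=A^{-\gamma}$. By stationarity, the drift part of $X$ has expected length at most $CA$. Cut $[0,1]$ whenever this length has increased by $\delta/4$, and also at the successive times when the Brownian part has moved by $\delta/4$. This covers the path by $M$ balls of radius $\delta$, where
\[
\E M\le C(A\delta^{-1}+\delta^{-2})\le CA\delta^{-1}.
\]
Lemma \ref{lem:imitate} and Jensen's inequality give
\begin{equation}\label{eq:cost}
\E\cI\le C(A\delta^{d-2})^{1/d}+CA^{-2}\delta^{-2s}\le CA^{-c}.
\end{equation}

\noindent\textbf{(ii)} Fix $b\in\{u,-u\}$. Introduce a second path $Y$ with drift $Av+b$ in place of $Av$, independent of $X$ given $v$. Insert the factor $\Lambda_Y(Av+b)$ in the integral defining $Z_\sigma$, and add the term $\frac14\int_0^1|h_a|^2(Y_t)\,dt$ inside the infimum defining $\cI$. The proof of \eqref{eq:shift} is unchanged.

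To bound the new cost, choose $a$ from the path $X$ alone, as before. Given $v$ and $X$, each $Y_t$ has law $\pi$, so the new term has conditional mean $\frac14\|h_a\|^2$. Thus \eqref{eq:cost} still holds.

The functions $Z_\sigma$ are now probability densities for the pair of paths. By \eqref{eq:shift},
\[
\E_0|Z_1-Z_{-1}|\le2\Bigl(2-2\,\E_0\sqrt{Z_1Z_{-1}}\Bigr)^{1/2}\le\bigl(8\,\E_0[Z_0\cI_n]\bigr)^{1/2}.
\]
Integrate $H(X)H(Y)$ against $Z_1-Z_{-1}$, average over the remaining $\xi_j$, and let $n\to\infty$. For $b=\pm u$ this gives $|\E[H^\pm(H^+-H^-)]|\le(8\,\E\cI)^{1/2}$. Subtracting the two expectations proves (ii).
\end{proof}

\subsection{The full space}

\begin{proof}[Proof of Theorem \ref{thm:gauss}(i)]
By \eqref{eq:CM}, applied in every cube, the span of the $w_j$ is dense in $\cS$. So $v$ is almost surely nondegenerate by Theorem \ref{thm:typical}. Let $u\in C_c^\infty$ and $\varphi=\divp u$. Conditioning $\Sigma$ on $v$ and $X_0$ in Proposition \ref{prop:key}(i) gives
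\[
\E\Bigl\|\int_0^1P_t^A\varphi\,dt\Bigr\|^2\longrightarrow0 .
\]
By Theorem \ref{thm:limit}(i) and Fatou's lemma, $\int_0^1e^{t\cL_\infty}\Pi\varphi\,dt=0$ almost surely. The operator $\int_0^1e^{t\cL_\infty}dt$ is injective, so $\Pi\varphi=0$. This means that $\ip{\nabla f}u=0$ for all $f\in\cF$. Taking a countable dense family of fields $u$, we find that almost surely $\cF$ contains only constants. The tree is then a point, $P_t^\infty$ vanishes on $\cX$, and Theorem \ref{thm:limit}(i) finishes the proof.
\end{proof}

\subsection{A polynomial rate on the torus}

Let $\Omega=\T^d$. For $g$ of mean zero, put $\|g\|_{-1}=\sup\{|\ip g\psi|:\|\nabla\psi\|\le1\}$. For $f\in\cX\cap H^1$ and $\mu\in\R$, define
\[
N_A(f,\mu)=\|\nabla f\|+A\,\|(v\cdot\nabla-i\mu)f\|_{-1}.
\]
This quantity is nondecreasing in $A$. The following estimate excludes approximate eigenfunctions, at all frequencies at once.

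\begin{lemma}\label{lem:coercive}
There is $c>0$ such that, almost surely, for some $C_v<\infty$,
\[
\|f\|\le C_vA^{-c}N_A(f,\mu)\qquad\text{for all }A\ge1,\ \mu\in\R,\ f\in\cX\cap H^1 .
\]
\end{lemma}

\begin{proof}
Call a quantity \emph{small} if it is bounded by a random variable of mean at most $CA^{-c}$. Let $e_1,e_2,\dots$ be a real orthonormal basis of $\cX$ consisting of eigenfunctions of $-\cL_0$, in increasing order of eigenvalues. By Weyl's law and elliptic regularity, $\|e_j\|_{C^d}$ grows at most like a power of $j$ depending only on $d$, and
\begin{equation}\label{eq:trunc}
\Bigl\|f-\sum_{j\le n}\ip f{e_j}e_j\Bigr\|\le Cn^{-1/d}\|\nabla f\|,\qquad f\in\cX\cap H^1.
\end{equation}

\noindent\textbf{Step 1: zero frequency.}
We show that $S_A:=\sup\{\|f\|:N_A(f,0)\le1\}$ is small. Let $\varphi\in\cX$ be real and smooth. Then $\varphi=\divp u$ with $u=\pi^{-1}\nabla\Delta^{-1}(\pi\varphi)$. By Proposition \ref{prop:key}(i) and homogeneity, $V=\E[\Sigma^2\mid v]$ satisfies $\E V\le CA^{-c}\|\varphi\|_{C^d}^2$. Set
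\[
p=\int_0^1P_t^A\varphi\,dt,\qquad \psi=\int_0^1(1-t)P^A_t\varphi\,dt .
\]
Then $\|p\|^2\le V=2\ip\varphi\psi$ and $\cL_A\psi=p-\varphi$. Hence
\[
\|\nabla\psi\|^2=\ip{\varphi-p}\psi\le\tfrac12V+C\sqrt V\,\|\nabla\psi\|,
\]
so that $\|\nabla\psi\|\le C\sqrt V$. It follows that
\[
|\ip\varphi f|=\bigl|\ip pf+\ip{\nabla\psi}{\nabla f}+A\ip\psi{v\cdot\nabla f}\bigr|\le C\sqrt V\,N_A(f,0).
\]
Apply this to $\varphi=e_1,\dots,e_n$ and use \eqref{eq:trunc}, with $n$ a sufficiently small power of $A$. This shows that $S_A$ is small.

\medskip\noindent\textbf{Step 2: a fixed direction.}
For admissible $u$, define
\[
T_A(u)=\sup\bigl\{|\ip{u\cdot\nabla f}f|:\ N_A(f,\mu)\le1\text{ for some }\mu\in\R\bigr\}.
\]
This is a seminorm in $u$, and $T_A(u)\le C\|u\|_\infty$. We show that it is small when $u$ is smooth and deterministic with $\|u\|_{C^d}\le1$.

Let $P_t^\pm$ be the semigroups with drifts $Av\pm u$, and fix $0<t\le1$. Apply Proposition \ref{prop:key}(ii) to normalized multiples of $e_l(X_0)e_j(X_t)$, for $j,l\le n$. Together with \eqref{eq:trunc}, and again with $n$ a small power of $A$, this gives a random variable $\Delta_t$ such that
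\begin{equation}\label{eq:Delta}
|\ip{(P_t^+-P_t^-)f}f|\le\Delta_t\|\nabla f\|^2,\qquad\E\Delta_t\le CA^{-c_1},
\end{equation}
with constants independent of $t$.

Suppose that $N_A(f,\mu)\le1$. Then $\|(\cL_A-u\cdot\nabla-iA\mu)f\|_{-1}\le C$ and $\|(\cL_A^*-u\cdot\nabla+iA\mu)f\|_{-1}\le C$. The energy estimate shows that the errors
\[
\zeta^-(\tau)=P^-_\tau f-e^{iA\mu\tau}f,\qquad \zeta^+(\tau)=(P_\tau^+)^*f-e^{-iA\mu\tau}f
\]
satisfy $\|\zeta^\pm(\tau)\|^2+\int_0^\tau\|\nabla\zeta^\pm\|^2\le C\tau$. By Duhamel's formula,
\begin{align*}
\ip{(P_t^+-P_t^-)f}f&=2\int_0^t\ip{u\cdot\nabla P^-_\tau f}{(P^+_{t-\tau})^*f}\,d\tau\\
&=2te^{iA\mu t}\ip{u\cdot\nabla f}f+O(t^{3/2}).
\end{align*}
Indeed, a term with one error has an integrand of size $O(\sqrt t)$, once the skew-symmetric operator $u\cdot\nabla$ is placed on $f$. The term with two errors is at most $C\sqrt t\int_0^t\|\nabla\zeta^-\|\le Ct^{3/2}$. With \eqref{eq:Delta} we get $T_A(u)\le\Delta_t/t+C\sqrt t$. Choosing $t=A^{-c_1/2}$ shows that $T_A(u)$ is small.

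\medskip\noindent\textbf{Step 3: the direction $v$.}
Apply a smooth Fourier cutoff at frequency $n$ to $\pi v$. The result is divergence free and lies within $C\|v\|_{C^1}/n$ of $\pi v$ in $L^\infty$. It is a combination of $O(n^d)$ deterministic real divergence-free trigonometric fields, each of $C^d$ norm $O(n^d)$, with coefficients $O(\|v\|_{C^1})$. Divide these fields by $\pi$, apply Step 2, and take $n$ to be a small power of $A$. It follows that $T_A(v)/(1+\|v\|_{C^1})$ is small.

Both $S_A$ and $T_A(v)$ are nonincreasing in $A$. Markov's inequality and the Borel--Cantelli lemma along $A=2^j$ therefore give some $c\in(0,1)$ such that, almost surely,
\[
S_A+T_A(v)\le C_vA^{-c}\qquad\text{for all }A\ge1.
\]

Now let $N_A(f,\mu)\le1$. Pairing $(v\cdot\nabla-i\mu)f$ with $f$ gives
\[
|\mu|\,\|f\|^2\le T_A(v)+A^{-1}\le C_vA^{-c}.
\]
For $A'=A^c$ we have $N_{A'}(f,0)\le1+CA'|\mu|\|f\|$. Since also $\|f\|\le C$,
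\[
\|f\|^2\le S_{A'}N_{A'}(f,0)\,\|f\|\le S_{A'}\bigl(\|f\|+CA'|\mu|\|f\|^2\bigr)\le C_vA^{-c^2}.
\]
The lemma follows by homogeneity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gauss}(ii)]
Let $f\in D(\cL_A)\cap\cX$, $\lambda\in\R$ and $g=(\cL_A-i\lambda)f$. By \eqref{eq:energy} and the Poincar\'e inequality, $\|\nabla f\|\le C\|g\|$. Since $A(v\cdot\nabla-i\lambda/A)f=g-\cL_0f$, we obtain $N_A(f,\lambda/A)\le C\|g\|$. Take $\theta>0$ smaller than the exponent in Lemma \ref{lem:coercive}. Then almost surely, for all large $A$,
\[
\Psi_A:=\inf\bigl\{\|(\cL_A-i\lambda)f\|:\ f\in D(\cL_A)\cap\cX,\ \|f\|=1,\ \lambda\in\R\bigr\}\ge A^\theta .
\]
Wei's theorem for m-accretive operators \cite{Wei21} implies $\|P_t^A\|_{\cX\to\cX}\le5e^{-t\Psi_A}$ for all $t\ge0$. This is the first estimate.

Nash's argument \cite{BGL14} uses only the energy identity and contraction in $L^1(\pi)$. It therefore gives $\|q(t/2)\|\le C(1+t^{-d/4})$ for every initial distribution, with $C$ independent of the drift. Apply the first estimate to the adjoint semigroup on $[t/2,t]$, and use \eqref{eq:entropy}.
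\end{proof}

\begin{remark}
We do not claim that $\theta$ or the range \eqref{eq:s} is optimal, and we prove no rate on $\R^d$. The restriction $s<d-2$ enters only in \eqref{eq:cost}. A path of length $A$ has a small shadow at resolution $\delta$ when $A\delta^{d-2}\ll1$, and the cost of imitation in Lemma \ref{lem:imitate} is small when $A\delta^s\gg1$. For smoother flows, the results of Section \ref{sec:typical} describe the obstructions that can remain.
\end{remark}

\begin{thebibliography}{99}\small

\bibitem{Alb91} G. Alberti. A Lusin type theorem for gradients. \emph{J. Funct. Anal.} 100, 1991.

\bibitem{AFP00} L. Ambrosio, N. Fusco and D. Pallara. \emph{Functions of Bounded Variation and Free Discontinuity Problems}. Oxford University Press, 2000.

\bibitem{BGL14} D. Bakry, I. Gentil and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem{BBP21} J. Bedrossian, A. Blumenthal and S. Punshon-Smith. Almost-sure enhanced dissipation and uniform-in-diffusivity exponential mixing for advection-diffusion by stochastic Navier--Stokes. \emph{Probab. Theory Related Fields} 179, 2021.

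\bibitem{Bessa08} M. Bessa. A generic incompressible flow is topological mixing. \emph{C. R. Math. Acad. Sci. Paris} 346, 2008.

\bibitem{BHS96} H. W. Broer, G. B. Huitema and M. B. Sevryuk. \emph{Quasi-Periodic Motions in Families of Dynamical Systems}. Lecture Notes in Math. 1645, Springer, 1996.

\bibitem{Car23} R. Cardona. Stability is not open or generic in symplectic four-manifolds. arXiv:2305.13158.

\bibitem{CS90} C.-Q. Cheng and Y.-S. Sun. Existence of invariant tori in three-dimensional measure-preserving mappings. \emph{Celestial Mech. Dynam. Astronom.} 47, 1990.

\bibitem{CFIN23} A. Christie, Y. Feng, G. Iyer and A. Novikov. Speeding up Langevin dynamics by mixing. arXiv:2303.18168.

\bibitem{CKRZ08} P. Constantin, A. Kiselev, L. Ryzhik and A. Zlato\v{s}. Diffusion and mixing in fluid flow. \emph{Ann. of Math.} 168, 2008.

\bibitem{CM10} M. Costabel and A. McIntosh. On Bogovski\u\i\ and regularized Poincar\'e integral operators for de Rham complexes on Lipschitz domains. \emph{Math. Z.} 265, 2010.

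\bibitem{DLP16} A. B. Duncan, T. Leli\`evre and G. A. Pavliotis. Variance reduction using nonreversible Langevin samplers. \emph{J. Stat. Phys.} 163, 2016.

\bibitem{EHP95} W. D. Evans, D. J. Harris and L. Pick. Weighted Hardy and Poincar\'e inequalities on trees. \emph{J. London Math. Soc.} 52, 1995.

\bibitem{FLLX26} Y. Feng, L. Li, J.-G. Liu and X. Xu. Accelerating sampling via asymptotic relaxation enhancing flows. arXiv:2604.23981.

\bibitem{FHPS10} B. Franke, C.-R. Hwang, H.-M. Pai and S.-J. Sheu. The behavior of the spectral gap under growing drift. \emph{Trans. Amer. Math. Soc.} 362, 2010.

\bibitem{FS24} B. Franke and S.-J. Sheu. A generic approach to homogenization of a diffusion driven by growing incompressible drift. arXiv:2405.08369.

\bibitem{FWe04} M. Freidlin and M. Weber. Random perturbations of dynamical systems and diffusion processes with conservation laws. \emph{Probab. Theory Related Fields} 128, 2004.

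\bibitem{FW94} M. Freidlin and A. Wentzell. Random perturbations of Hamiltonian systems. \emph{Mem. Amer. Math. Soc.} 109, 1994.

\bibitem{FW04} M. Freidlin and A. Wentzell. Diffusion processes on an open book and the averaging principle. \emph{Stochastic Process. Appl.} 113, 2004.

\bibitem{GHT26} Y. Gao, S. He and E. Tadmor. Sampling and optimization meet enhanced flows. arXiv:2608.07329.

\bibitem{Gen27} \emph{Generic ergodicity of volume-preserving $C^1$ diffeomorphisms}. Preprint, arXiv:2612.44215.

\bibitem{HHS05} C.-R. Hwang, S.-Y. Hwang-Ma and S.-J. Sheu. Accelerating diffusions. \emph{Ann. Appl. Probab.} 15, 2005.

\bibitem{Kec95} A. S. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.

\bibitem{LZ88} T. J. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. \emph{Ast\'erisque} 157--158, 1988.

\bibitem{Pf81} C.-E. Pfister. On the symmetry of the Gibbs states in two-dimensional lattice systems. \emph{Comm. Math. Phys.} 79, 1981.

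\bibitem{RS15} L. Rey-Bellet and K. Spiliopoulos. Variance reduction for irreversible Langevin samplers and diffusion on graphs. \emph{Electron. Commun. Probab.} 20, 2015.

\bibitem{Sta99} W. Stannat. (Nonsymmetric) Dirichlet operators on $L^1$: existence, uniqueness and associated Markov processes. \emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci.} 28, 1999.

\bibitem{SW26} A.-S. Sznitman and K. Widmayer. On large drift enhancement for the relaxation time of averages. arXiv:2610.12425.

\bibitem{Wei21} D. Wei. Diffusion and mixing in fluid flow via the resolvent estimate. \emph{Sci. China Math.} 64, 2021.

\bibitem{Xia92} Z. Xia. Existence of invariant tori in volume-preserving diffeomorphisms. \emph{Ergodic Theory Dynam. Systems} 12, 1992.

\end{thebibliography}

\end{document}
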